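# Instance-Optimal Policy Identification with a Simulator, up to Logarithmic Factors and a Gap-Free Additive Term

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how many simulator calls are needed to identify the optimal policy of a given discounted Markov decision process. We assume unit-variance Gaussian rewards with means in $[-1,1]$, unknown transitions, and a unique optimal policy. The known instance-dependent lower bound is a non-convex program, and the guarantee obtained from its standard relaxation can exceed it by polynomial factors.

Let $N$ be the number of state-action pairs, $h$ the effective horizon, and $L=\ln(3Nh)$. We show that the problem is governed by the value $\Gamma$ of an explicit convex program. With $\bar\Gamma=\Gamma+Nh^3L^2$, a parameter-free algorithm based on convex optimization errs with probability at most $\delta$ and uses $O(\bar\Gamma(\ln(1/\delta)+L^2+\ln\ln\bar\Gamma))$ calls in expectation. Conversely, on every instance with means in $[-1/2,1/2]$, every $\delta$-correct algorithm with $\delta\le1/4$ needs $(\Gamma/7-64Nh^3)\ln(1/(2.4\delta))$ calls. When $\Gamma$ dominates the additive term, the bounds match within a universal constant for small $\delta$, and within logarithmic factors for all $\delta\le 1/4$. One factor of $\ln N$ is unavoidable in general. We also give a fixed-budget guarantee.

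## 1. Introduction

The difficulty of finding the best arm of a stochastic bandit is summarized by $H=\sum_j\Delta_j^{-2}$, where the $\Delta_j$ are the gaps of the suboptimal arms. Karnin, Koren & Somekh (2013) showed that an algorithm with no knowledge of the instance can come within a doubly logarithmic factor of the lower bound $H\ln(1/\delta)$. Their guarantee is explicit, holds at every confidence level, and is attained efficiently.

We seek such a guarantee for Markov decision processes (MDPs) with a simulator. Each state-action pair is now an arm, and a pull returns a reward and a next state. The arms can no longer be treated separately. Whether an action is optimal depends on the states it leads to, so one comparison may require pulls throughout the MDP, and one pull may serve many comparisons. Two actions that lead to similar futures may need almost no pulls downstream. Which case occurs depends on the transitions and on the optimal policy, and both are unknown.

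We determine the sample complexity of this problem instance by instance, for Gaussian rewards and a unique optimal policy. The answer is tight up to logarithmic factors and an additive term that does not depend on the gaps. Up to logarithms, that term is the worst-case cost of estimating the optimal values to constant accuracy. The lower bound requires the mean rewards to stay away from the ends of their range.

### 1.1. Previous Work

For bandits, Jamieson et al. (2014) showed that a doubly logarithmic term is necessary. The remaining instance-dependent gap was recently closed by Aronow et al. (2026) and Yao et al. (2026).

For MDPs with a simulator, the worst-case cost of accuracy $\varepsilon$ is $\tilde\Theta(Nh^3/\varepsilon^2)$ (Azar et al., 2013; Li et al., 2020; Zurek & Chen, 2026). Zanette et al. (2019) gave gap- and variance-dependent bounds, in which the optimal action of every state is still sampled to the final accuracy.

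The closest work is that of Al Marjani & Proutiere (2021). They derived the instance-dependent lower bound for identifying the optimal policy and showed that it is a non-convex program. Their algorithm KLB-TS tracks a relaxation of it. Its guarantee is asymptotic in $\delta$ and contains a term of order $Sh^2\Delta_{\min}^{-2}\ln(1/\delta)$, where $S$ is the number of states.

Zhu et al. (2024) derived an allocation criterion from a central limit theorem for action values, and our program has the same form as theirs. Our contribution is to prove that this program governs all correct algorithms, and that its value can be attained with finitely many samples and no knowledge of the instance. Khamaru et al. (2021) studied instance-optimal estimation of values. Without a simulator, Narang et al. (2024) exploited differences between policies, and Kone & Jamieson (2026) studied identification for small $\delta$.

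### 1.2. Overview of Our Approach

Like Exponential-Gap Elimination (Karnin et al., 2013), our search halves an accuracy parameter $\varepsilon$ in each round. As in linear bandits (Fiez et al., 2019), each round also computes the allocation for the next. The candidate policy is then checked separately, following Karnin (2016). There are three obstacles.

First, an allocation must separate exponentially many near-optimal policies, and a union bound over them costs a factor of order $S$. Katz-Samuels et al. (2020) avoid such bounds through Gaussian widths. We introduce a deterministic substitute, based on reward shaping (Ng et al., 1999) with *vector-valued* potentials. It resembles the affine decision rules of robust optimization (Ben-Tal et al., 2004), and it controls all policies with $N$ concentration inequalities.

Second, the value function of an empirical MDP is correlated with its empirical transitions. We use recursive variance reduction (see Jin et al., 2024) to turn all estimation error into a martingale perturbation of the rewards of the *true* MDP.

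Third, the program that selects the allocation involves the unknown transitions, and its solution may overfit their estimates. Here we return to a principle of Karnin et al. (2013): ask only that *most* arms be estimated well. Grothendieck's inequality gives this uniformly over all potentials, and multiplicative weights extends it from most arms to all.

## 2. Background and Statement of Our Results

There are $S$ states and $N>S$ arms. Arm $i$ belongs to a known state $s_i$, and every state has an arm. A pull of $i$ returns a reward distributed as $\mathcal N(r_i,1)$, with $r_i\in[-1,1]$, and an independent next state distributed as $P_i$. The discount factor $\gamma\in[0,1)$ is known, while $r$ and $P$ are not. We write $h=1/(1-\gamma)$ and $L=\ln(3Nh)$. A policy is a set of arms containing one arm from each state.

For a scalar- or vector-valued function $\Phi$ on the states, let
$$(\nabla\Phi)_i=\gamma P_i\Phi-\Phi(s_i).$$
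The norm $\|\cdot\|$ is Euclidean. For a function or a matrix, $\|\cdot\|_\infty$ is the largest Euclidean norm of a value or a row.

Let $V^*$ be the optimal value function. The vector of gaps is $\Delta=-(r+\nabla V^*)\ge0$. We assume that the optimal policy $\pi^*$ is unique, so $\Delta_{\min}=\min_{j\notin\pi^*}\Delta_j>0$. We consider two settings.

- **Fixed confidence.** An algorithm is *$\delta$-correct* if, on every such MDP, it stops almost surely and outputs $\pi^*$ with probability at least $1-\delta$. Its cost is the expected number of pulls $\mathbf E[\tau]$.
- **Fixed budget.** The algorithm makes at most $T$ pulls, and we bound the probability that it does not output $\pi^*$.

**Flows.** A *flow from $s$* is a nonnegative row vector $d\in\mathbb R^N$ with $d\,\nabla\Phi=-\Phi(s)$ for all $\Phi$. Flows are the vectors of expected discounted visit counts (Puterman, 1994). They satisfy $\sum_id_i=h$ and $d\Delta=V^*(s)-dr\le2h$. Each policy $\pi$ supports exactly one flow $d_s^\pi$ from $s$.

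Let $\mathcal A$ be either $[N]$ or a policy. For a reward vector $Y$, let $V^{\mathcal A}_Y(s)$ be the maximum of $dY$ over flows from $s$ supported on $\mathcal A$. This is the optimal value when only the arms in $\mathcal A$ are allowed. For a policy there is only one flow, and we then also allow $Y$ to be a matrix with $N$ rows. In both cases,
$$V^{\mathcal A}_{Y+\nabla\Phi}=V^{\mathcal A}_Y-\Phi,\qquad \|V^{\mathcal A}_{Y+Z}-V^{\mathcal A}_Y\|_\infty\le h\|Z\|_\infty. \tag{1}$$

Playing arm $j$ once and then following $\pi$ changes the visit counts by
$$x_j^\pi=\Big(e_j+\gamma\sum_sP_j(s)\,d^\pi_s\Big)-d^\pi_{s_j}.$$
This is a difference of two flows from $s_j$, and
$$x_j^\pi\,\nabla\Phi=0,\qquad x^\pi_jY=(Y+\nabla V^\pi_Y)_j. \tag{2}$$
If $j\in\pi$ then $x_j^\pi=0$. Otherwise its $j$-th entry is $1$ and its other entries outside $\pi$ vanish. We write $x_j=x_j^{\pi^*}$, so that $x_jr=-\Delta_j$.

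**The complexity.** Let $\sigma_i^2=1+\gamma^2\operatorname{Var}_{P_i}(V^*)$. For an allocation $n\in\mathbb R_{\ge0}^N$, put $|n|=\sum_in_i$ and $\|y\|_n^2=\sum_iy_i^2\sigma_i^2/n_i$, with $0/0=0$. Define
$$\Gamma=\min\big\{|n|:\ \|x_j\|_n\le\Delta_j\ \text{ for all } j\notin\pi^*\big\},\qquad \bar\Gamma=\Gamma+Nh^3L^2.$$

With $H=\sum_{j\notin\pi^*}\Delta_j^{-2}$, we have $H\le\Gamma\le36h^3H$. The first inequality holds because the constraints force $n_j\ge\Delta_j^{-2}$. For the second, Lemma 3.2 below gives $c_j:=\sum_i|x_j(i)|\sigma_i\le6h^{3/2}$, and the allocation $n_i=\sum_jc_j|x_j(i)|\sigma_i/\Delta_j^2$ is feasible.

If all arms lead to the same state, as in a bandit, then $\Gamma\le4H$. On such an instance with a single very small gap, the KLB-TS guarantee exceeds $\bar\Gamma\ln(1/\delta)$ by a factor $\Omega(Sh^2)$.

Table 1 compares the upper bound of Theorem 3.1 with the lower bound of Theorem 5.1.

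| Confidence | New gap | Gap of the KLB-TS guarantee |
|---|---|---|
| $\delta\to0$ | $O(1)$ | $\Omega(Sh^2)$ on some instances |
| any $\delta\le1/4$ | $O\big(1+\frac{L^2+\ln\ln\Gamma}{\ln(1/\delta)}\big)$ | guarantee is asymptotic |

*Table 1. Ratio of upper to lower bound on instances with $\|r\|_\infty\le1/2$ and $\Gamma\ge1000Nh^3L^2$.*

### 2.1. Known Tools

Besides the inequalities of Hoeffding, Bernstein and Berry–Esseen, we use the following results.

**Lemma 2.1** (Azar et al., 2013). *Suppose the rewards are known and lie in $[0,1]$, and let $\beta,p\in(0,1)$. Then $O(Nh^3\beta^{-2}\ln(2N/p))$ pulls suffice to estimate all optimal values within $\beta$, with probability at least $1-p$.*

**Lemma 2.2** (Pinelis, 1994). *If a martingale $M$ in a Euclidean space starts at $0$ and has increments of norm at most $c_1,c_2,\dots$, then $\Pr[\|M\|\ge x]\le2\exp(-x^2/(2\sum_kc_k^2))$.*

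In particular, if $\Phi$ is fixed, $\|\Phi\|_\infty\le b$, and $\hat P_i$ is the empirical distribution of $m$ pulls, then
$$\Pr\big[\|(\hat P_i-P_i)\Phi\|\ge x\big]\le2\exp(-mx^2/(8b^2)). \tag{3}$$

**Lemma 2.3** (Grothendieck's inequality). *If $\sum_{i,s}M_{is}a_if_s\le\alpha$ for all sign vectors $a,f$, then $\sum_i\|\sum_sM_{is}\Psi_s\|\le2\alpha$ for all Euclidean vectors $\Psi_s$ of norm at most $1$.*

**Lemma 2.4** (Maurer & Pontil, 2009). *The sample standard deviation of $m\ge2$ independent copies of a $[0,1]$-valued variable is within $\sqrt{2\ln(2/p)/(m-1)}$ of the true one, with probability at least $1-p$.*

## 3. Fixed Confidence Setting

Let $n_0=C_0h^3L^2$. An allocation is *admissible* if its entries are integers that are at least $n_0$. *With high probability* (w.h.p.) means with failure probability at most $e^{-aL}$, where $a$ is an absolute constant that can be made as large as needed by enlarging the other constants. We intersect only $e^{O(L)}$ such events. We fix $a$ first, then the constant $C_1$ below, and finally $C_0$.

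Algorithm 1 doubles a guess $B$ for $\Gamma$. For each guess, Algorithm 2 proposes a policy and an allocation with which to test it. Three subroutines are defined in the proofs of Lemmas 3.4–3.6. Reduce shapes a known reward until its value nearly vanishes, Probe does the same for the unknown reward, and Solve handles a convex program that involves $P$. Every call uses fresh pulls.

**Algorithm 1: Search and Verify.** Input: confidence $\delta$.

For $t=1,2,\dots$:

1. Let $(\pi,n)\leftarrow\text{Search}(2^tNn_0)$. If the search aborts, go to the next $t$.
2. Run $\text{Probe}(\pi,600^2n)$ independently $k_t=\lceil25\ln(100Nt^2/\delta)\rceil$ times.
3. If, for each $j\notin\pi$, at most $k_t/4$ of the outputs have a nonnegative $j$-th entry, stop and output $\pi$.

**Algorithm 2: Search.** Input: $B\ge Nn_0$.

Compute estimates $\hat\sigma_i$ as described before Lemma 3.7. Set $m=B/N$, $U=\operatorname{diag}(\hat\sigma_i/\sqrt m)$, $\lambda=(1,\dots,1)$ and $\varepsilon=\varepsilon_0=6\sqrt{h^3/m}$. Throughout, $\Lambda=\operatorname{diag}(\lambda)$ and $n_i=\lceil m/\lambda_i^2\rceil$.

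While $\varepsilon\ge1/(4\sqrt B)$:

1. Let $g\leftarrow\text{Probe}([N],\lceil C_1L\rceil n)$. Let $\pi(s)$ maximize $g_i$ over the arms of $s$, and set $\hat\Delta_i=g_{\pi(s_i)}-g_i$.
2. Let $\hat Y\leftarrow\text{Reduce}(\pi,U,\varepsilon_0,n)$.
3. Obtain a new $\lambda$ by applying Solve, with $\alpha=1/(144h)$, to the program
$$\text{minimize }\sum_i\frac m{\lambda_i^2}\quad\text{subject to}\quad\|(\hat Y\Lambda+\nabla\Phi)_i\|+(\nabla W)_i\le2\hat\Delta_i\ \ \text{for all } i. \tag{4}$$
The variables are $\lambda\in(0,1]^N$ and a function $\Psi=(\Phi,W)$ from states to $\mathbb R^N\times\mathbb R$ with $\|\Psi\|_\infty\le6\varepsilon$. Abort if Solve fails or the objective exceeds $17B$.
4. Halve $\varepsilon$.

Output $\pi$ and $n$.

The only nontrivial computations are planning in empirical MDPs and solving second-order cone programs of size polynomial in $N$.

**Theorem 3.1.** *In the model of Section 2, Algorithm 1 is $\delta$-correct for every $\delta\in(0,1)$, and*
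$$\mathbf E[\tau]=O\Big(\bar\Gamma\Big(\ln\frac1\delta+L^2+\ln\ln\bar\Gamma\Big)\Big).$$
*The implied constant is universal.*

We begin with a form of the standard total variance bound. Let $\sigma^{\mathcal A}$ be defined like $\sigma$, with $V_r^{\mathcal A}$ in place of $V^*$. Thus $\sigma^{[N]}=\sigma^{\pi^*}=\sigma$.

**Lemma 3.2.** *Every flow $d$ supported on $\mathcal A$ satisfies $\sum_id_i\sigma_i^{\mathcal A}\le3h^{3/2}$.*

*Proof.* Let $V=V_r^{\mathcal A}$ and $D=-(r+\nabla V)$. Then $\|V\|_\infty\le h$, $D\ge0$ on $\mathcal A$, and $dD\le2h$. For $i\in\mathcal A$,
$$\gamma^2\operatorname{Var}_{P_i}(V)\le(\nabla(V^2))_i+V(s_i)^2-(\gamma P_iV)^2\le(\nabla(V^2))_i+2h(1+D_i).$$
Since $d\,\nabla(V^2)\le0$, we get $\sum_id_i(\sigma^{\mathcal A}_i)^2\le h+6h^2\le7h^2$. Now apply Cauchy–Schwarz. □

The next quantity measures how much a perturbation $Y$ of the rewards can affect comparisons between policies. For a matrix $Y$ with $N$ rows, its *width* at scale $\varepsilon$ is
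$$\omega_\varepsilon(Y)=\min_\Phi\ \max_d\ \frac{\sum_id_i\|(Y+\nabla\Phi)_i\|}{\varepsilon+d\Delta},$$
where $d$ ranges over the flows from all states. The minimum is attained, because each arm $i$ has a flow with $d_i\ge1$ and $\|\Phi\|_\infty\le h\|\nabla\Phi\|_\infty$.

**Lemma 3.3.** *The width has the following properties.*

*(a) It is a seminorm and is unchanged by adding any $\nabla\Phi$. Moreover $\omega_{\varepsilon/2}\le2\omega_\varepsilon$, $\omega_\varepsilon(Y)\le h\|Y\|_\infty/\varepsilon$, and $\omega_\varepsilon(Y\Lambda)\le\omega_\varepsilon(Y)$ for diagonal $\Lambda$ with entries in $[0,1]$.*

*(b) For flows $d,d'$ from the same state, $\|(d-d')Y\|\le\omega_\varepsilon(Y)\,(2\varepsilon+d\Delta+d'\Delta)$.*

*(c) If $\|x_jY\|\le c\Delta_j$ for all $j\notin\pi^*$, then $\omega_\varepsilon(Y)\le c$ for every $\varepsilon>0$.*

*(d) Let $Y$ be a fixed invertible matrix and $Z$ a random matrix. Suppose that $\|yZ\|\le\kappa\|yY\|$ w.h.p. for each fixed row vector $y$. Then $\omega_\varepsilon(Z)\le\kappa\,\omega_\varepsilon(Y)$ w.h.p.*

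*Proof.* Part (a) is immediate from the definition. For (b), write $(d-d')Y=(d-d')(Y+\nabla\Phi)$ and use the triangle inequality. For (c), take $\Phi=V^{\pi^*}_Y$ and use (2).

For (d), let $\Phi$ attain $\omega_\varepsilon(Y)$ and put $y_i=(Y+\nabla\Phi)_iY^{-1}$. The $i$-th row of $Z+\nabla(\Phi Y^{-1}Z)$ is $y_iZ$. Apply the hypothesis to the $N$ fixed vectors $y_i$. □

We next show how to shape a reward without knowing the transitions.

**Lemma 3.4.** *Let $Y$ be known, $0<b\le1$, and $n$ admissible. There is a procedure $\mathrm{Reduce}(\mathcal A,Y,b,n)$ that makes $O(|n|)$ pulls and returns $\hat Y=Y+Z+\nabla\Phi$, for some $Z$ and $\Phi$, such that:*

*(a) for each fixed $y$ and $t>0$, $\ \Pr\big[\|yZ\|>4b\,(t\sum_iy_i^2/n_i)^{1/2}\big]\le2e^{-t}$;*

*(b) if $\|V_Y^{\mathcal A}\|_\infty\le b$, then w.h.p. $\|V^{\mathcal A}_{\hat Y}\|_\infty\le1/|n|$.*

*Proof.* We omit the superscript $\mathcal A$. Put $Y^0=Y$, $K=\lceil\log_4|n|\rceil$, $b_k=4^{-k}b$ and $m_k=\lceil Ch^2(L+k)\rceil$. For $k=0,\dots,K-1$, do the following.

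- Pull each arm $m_k$ times and compute the value of the reward $Y^k$ under the empirical transitions. Project its value at each state onto the ball of radius $b_k$, and call the result $\Phi^k$.
- Pull each arm $i$ another $n_{ik}=m_k+\lceil2^{-k}n_i\rceil$ times, obtaining $\hat P^k_i$. Set $Y_i^{k+1}=Y^k_i+\gamma\hat P_i^k\Phi^k-\Phi^k(s_i)$.

Return $\hat Y=Y^K$. The number of pulls is $O(|n|+Nh^2(L+K)^2)$, which is $O(|n|)$ because $|n|\ge Nh^3L^2$. We have $Y^{k+1}=Y^k+Z^k+\nabla\Phi^k$ with $Z^k=\gamma(\hat P^k-P)\Phi^k$. Let $Z=\sum_kZ^k$.

For (a), the sum $yZ$ is a martingale with one increment for each pull in the second step. That increment has norm at most $2b_k|y_i|/n_{ik}$. The squares of these bounds add up to at most $4b^2\sum_k8^{-k}\sum_iy_i^2/n_i$, and Lemma 2.2 applies.

For (b), suppose that $\|V_{Y^k}\|_\infty\le b_k$. If $\tilde P$ denotes the empirical transitions of the first step, contraction of the empirical Bellman operator gives
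$$\|\Phi^k-V_{Y^k}\|_\infty\le h\|(\tilde P-P)V_{Y^k}\|_\infty.$$
By (3), both this quantity and $h\|Z^k\|_\infty$ are at most $b_k/8$, except with probability $4N\exp(-m_k/(512h^2))$. By (1), $V_{Y^{k+1}}=V_{Y^k+Z^k}-\Phi^k$ then has norm at most $b_{k+1}$. The failure probabilities decrease geometrically in $k$, and $b_K\le1/|n|$. □

In the next lemma, $\|y\|_n$ is computed with $\sigma^{\mathcal A}$.

**Lemma 3.5.** *For admissible $n$, there is a procedure $\mathrm{Probe}(\mathcal A,n)$ that makes $O(|n|)$ pulls and returns $g=r+\zeta+\nabla\Phi$, for some $\zeta$ and $\Phi$. W.h.p. $\|V_g^{\mathcal A}\|_\infty\le1/|n|$. For each fixed $y$:*

*(a) w.h.p. $|y\zeta|=O(\sqrt L\,\|y\|_n)$;*

*(b) $\Pr\big[|y\zeta|\le11\|y\|_n\big]\ge0.95$;*

*(c) $\Pr\big[y\zeta\ge\|y\|_n/40\big]\ge0.44$.*

*Proof.* Let $\beta=1/400$. First estimate each $r_i$ within $\beta/(2h)$ and clip the estimates to $[-1,1]$. Apply Lemma 2.1 to the arms of $\mathcal A$, with these estimates rescaled to $[0,1]$. With $O(Nh^3L)$ pulls, this gives $V_0$ with values in $[-h,h]$ such that w.h.p. $\|V_0-V_r^{\mathcal A}\|_\infty\le\beta$. We condition on such a $V_0$.

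Pull each arm $i$ exactly $n_i$ times. Let $Y_i$ be the average of $R+\gamma V_0(s')-V_0(s_i)$ over the observed rewards $R$ and next states $s'$. Return $g=\text{Reduce}(\mathcal A,Y,2\beta,n)$. Then $Y=r+\nabla V_0+\xi$ with $\xi$ centered, and we take $\zeta=\xi+Z$.

One observation of arm $i$ has variance $v_i\ge1$, and $|\sqrt{v_i}-\sigma_i^{\mathcal A}|\le\beta$. Hence the standard deviation $\nu$ of $y\xi$ satisfies
$$\tfrac12\|y\|_n\le\nu\le2\|y\|_n,\qquad\sum_i\frac{y_i^2}{n_i}\le\nu^2,\qquad\frac{|y_i|}{n_i}\le\frac{\nu}{\sqrt{n_0}}.$$
The Gaussian tail bound and Bernstein's inequality give, w.h.p.,
$$|y\xi|=O\big(\nu\sqrt L+hL\nu/\sqrt{n_0}\big)=O(\nu\sqrt L).$$
Together with Lemma 3.4(a), this proves (a).

Taking $y=e_i$ gives $|\xi_i|=O(\sigma_i^{\mathcal A}\sqrt{L/n_0})$ for all $i$, w.h.p. By Lemma 3.2, adding $\xi$ changes the value by $O(\sqrt{h^3L/n_0})\le\beta$. So $\|V_Y^{\mathcal A}\|_\infty\le2\beta$, and Lemma 3.4(b) gives the bound on $V_g^{\mathcal A}$.

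Lemma 3.4(a) with $t=6$ gives $|yZ|\le\nu/20$ with probability at least $0.995$. Chebyshev's inequality gives $|y\xi|\le5\nu$ with probability at least $0.96$. This proves (b).

Finally, one observation has centered third absolute moment $O(hv_i)$. The Berry–Esseen error for $y\xi$ is therefore $O(h/\sqrt{n_0})\le0.005$. Thus $\Pr[y\xi\ge\nu/10]\ge0.455$, and (c) follows. □

The last subroutine uses the multiplicative weights method (Arora et al., 2012). Its use of Grothendieck's inequality for uniform concentration follows Guédon & Vershynin (2016).

**Lemma 3.6.** *Let $z=(\lambda,\Psi)$ range over a known convex set on which $\|\Psi\|_\infty\le\rho$. Let $f$ be a known convex function with compact sublevel sets. Let $G_1,\dots,G_N$ be known continuous convex functions of $(z,p)$ that are $2$-Lipschitz in $p$. Suppose that some $z^*$ satisfies $G_i(z^*,P_i\Psi^*)\le0$ for all $i$.*

*For $\alpha\in(0,1)$, there is a procedure $\mathrm{Solve}$ that makes $O(NL^2/\alpha^3)$ pulls and w.h.p. returns $z$ with $f(z)\le f(z^*)$ and $G_i(z,P_i\Psi)\le24\alpha\rho$ for all $i$.*

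*Proof.* Start with weights $w_i=1$, and write $q_i=w_i/\sum_kw_k$. Repeat the following $K=\lceil L/\alpha\rceil$ times.

- Pull each arm $i$ exactly $m_i=\lceil CL(1+Nq_i)/\alpha^2\rceil$ times, obtaining $\tilde P_i$.
- Minimize $f(z)$ subject to $G_i(z,\tilde P_i\Psi)\le2\alpha\rho$ for all $i$. Report failure if this is infeasible.
- Pull each arm another $\lceil CL/\alpha^2\rceil$ times, obtaining $\tilde P'_i$. Multiply $w_i$ by $1+\ell_i$, where $\ell_i=\|(\tilde P_i-\tilde P_i')\Psi\|/(2\rho)\in[0,1]$.

Return the average of the $K$ minimizers. The number of pulls is as claimed.

By (3), w.h.p. the fixed point $z^*$ is feasible in every iteration. Every minimizer, and hence their average, then has objective at most $f(z^*)$. Also by (3), w.h.p. every minimizer satisfies $\|(\tilde P_i'-P_i)\Psi\|\le\alpha\rho$ for all $i$.

Consider one iteration. For fixed sign vectors $u\in\{\pm1\}^N$ and $v\in\{\pm1\}^S$, Hoeffding's inequality gives
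$$\Pr\Big[\sum_iq_iu_i(\tilde P_i-P_i)v>\alpha\Big]\le\exp\Big(-\frac{\alpha^2}{2\sum_iq_i^2/m_i}\Big)\le e^{-CLN/2}.$$
There are at most $4^N$ such pairs. By Lemma 2.3, w.h.p.
$$\sum_iq_i\|(\tilde P_i-P_i)\Psi\|\le2\alpha\rho$$
holds simultaneously for all $\Psi$ with $\|\Psi\|_\infty\le\rho$. In particular, $\sum_iq_i\ell_i\le2\alpha$.

The total weight at the end is thus at most $Ne^{2\alpha K}\le e^{3\alpha K}$. Since $1+\ell\ge2^\ell$ on $[0,1]$, the average of each $\ell_i$ over the iterations is at most $5\alpha$. The average of $\|(\tilde P_i-P_i)\Psi\|$ is then at most $11\alpha\rho$. By the Lipschitz property, the average of $G_i(z,P_i\Psi)$ is at most $24\alpha\rho$. Convexity transfers this bound to the returned point. □

We turn to the search. To compute $\hat\sigma$, obtain $V_0$ as in Lemma 3.5 with $\mathcal A=[N]$. Let $\hat s_i$ be the sample standard deviation of $\gamma V_0(s')$ over $O(h^2L)$ fresh pulls of arm $i$, and put $\hat\sigma_i=1.5\,(1+\hat s_i^2)^{1/2}$. By Lemma 2.4, w.h.p. $\sigma_i\le\hat\sigma_i\le2\sigma_i$ for all $i$.

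**Lemma 3.7.** *$\mathrm{Search}(B)$ makes $O(BL^2)$ pulls. Unless it aborts, its allocation is admissible and $|n|\le18B$. If $B\ge\Gamma$, then with probability at least $0.9$ it outputs $\pi^*$ and an allocation with $\|x_j\|_n\le50\Delta_j$ for all $j\notin\pi^*$.*

*Proof.* Since $\varepsilon_0\sqrt B=6\sqrt{Nh^3}$, there are $O(L)$ rounds. Each has $n_i\ge n_0$ and $B\le|n|\le18B$, and makes $O(BL)$ pulls by Lemmas 3.4–3.6. This proves the first two claims.

Now let $B\ge\Gamma$, and assume that all high-probability events below occur. For every $y$,
$$\Big(\sum_iy_i^2/n_i\Big)^{1/2}\le\|y\|_n\le\|yU\Lambda\|. \tag{5}$$
We show by induction that each round begins with
$$\omega_\varepsilon(U\Lambda)\le25. \tag{6}$$
By Lemma 3.2, every flow satisfies $\sum_id_iU_{ii}\le\varepsilon_0$. This gives (6) in the first round. It also gives $\|V_U^\pi\|_\infty\le\varepsilon_0\le1$ for every policy $\pi$.

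*The estimated gaps.* Write $g=r+\zeta+\nabla\Phi$. By Lemma 3.5(a), (5), (6) and Lemma 3.3(d), we have $\omega_\varepsilon(\zeta)\le1/8$ when $C_1$ is large enough.

The Bellman equation and $\|V_g^{[N]}\|_\infty\le1/B$ imply $|g_{\pi(s)}|\le2/B$ for all $s$. The vector $(g_{\pi(s_i)})_i$ therefore has width at most $2h/(B\varepsilon)\le8h/\sqrt B\le1/8$. Since $\Delta=-r-\nabla V^*$, it follows that $\omega_\varepsilon(\Delta-\hat\Delta)\le1/4$.

The vector $\hat\Delta$ is nonnegative and vanishes on $\pi$. Lemma 3.3(b), applied to $d_s^\pi$ and $d_s^{\pi^*}$, gives $d_s^\pi\Delta\le(2\varepsilon+d^\pi_s\Delta)/4$. Applying it again to an arbitrary flow $d$ from $s$ and to $d_s^\pi$, we obtain
$$d^\pi_s\Delta\le\varepsilon,\qquad|d\hat\Delta-d\Delta|\le\tfrac14d\Delta+2\varepsilon. \tag{7}$$

*The matrix $\hat Y$.* Write $\hat Y=U+Z+\nabla\Phi$. By Lemma 3.4, (5), (6) and Lemma 3.3(d),
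$$\omega_\varepsilon(Z)=O(\varepsilon_0\sqrt L)\le\tfrac12,\qquad\|V^\pi_{\hat Y}\|_\infty\le1/B\le\varepsilon,$$
when $C_0$ is large enough. Hence, for all diagonal $\Lambda'$ with entries in $[0,1]$,
$$|\omega_\varepsilon(\hat Y\Lambda')-\omega_\varepsilon(U\Lambda')|\le\tfrac12. \tag{8}$$

*Program (4) has a cheap feasible point.* Let $n^*$ attain $\Gamma$, and define $\lambda^*$ by $m/(\lambda_i^*)^2=\max\{m,16n_i^*\}$. Its objective is at most $B+16\Gamma\le17B$. Moreover $\|x_jU\Lambda^*\|\le\Delta_j/2$, so $\omega_\varepsilon(\hat Y\Lambda^*)\le1$ by Lemma 3.3(c) and (8).

Let $\Phi^*$ attain this width, and put $c_i=\|(\hat Y\Lambda^*+\nabla\Phi^*)_i\|$. Then $dc\le\varepsilon+d\Delta$ for all flows $d$. The identity
$$\Phi^*(s)=V^\pi_{\hat Y}(s)\Lambda^*-d^\pi_s(\hat Y\Lambda^*+\nabla\Phi^*)$$
and (7) give $\|\Phi^*\|_\infty\le3\varepsilon$.

Let $W^*$ be the optimal value function for the reward $c-2\hat\Delta$. Its Bellman inequalities are exactly the constraints of (4). We have $W^*(s)\ge d_s^\pi c\ge0$, and by (7),
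$$W^*(s)\le\max_d\big(\varepsilon+d\Delta-\tfrac32d\Delta+4\varepsilon\big)\le5\varepsilon.$$
Thus $\|(\Phi^*,W^*)\|_\infty\le6\varepsilon$, and the point is feasible. It is determined before Solve makes any pulls.

*The returned point restores the invariant.* Apply Lemma 3.6 with $\rho=6\varepsilon$. It returns $(\lambda',\Phi,W)$ with objective at most $17B$, violating each constraint by at most $\varepsilon/h$. Summing the constraints against a flow $d$ from $s$ and using (7),
$$\sum_id_i\|(\hat Y\Lambda'+\nabla\Phi)_i\|\le2d\hat\Delta+W(s)+\varepsilon\le\tfrac52d\Delta+11\varepsilon.$$
By (8), $\omega_\varepsilon(U\Lambda')\le11.5$, so $\omega_{\varepsilon/2}(U\Lambda')\le25$. This completes the induction.

In the last round, $\varepsilon<1/(2\sqrt B)\le\Delta_{\min}/2$, because $B\ge\Gamma\ge\Delta_{\min}^{-2}$. By (7), $\Delta_{\pi(s)}\le d_s^\pi\Delta<\Delta_{\min}$ for every $s$, so $\pi=\pi^*$. Finally, $x_j$ is a difference of two flows with $d\Delta=\Delta_j$ and $d'\Delta=0$. By (5) and Lemma 3.3(b), the output allocation satisfies $\|x_j\|_n\le25(2\varepsilon+\Delta_j)\le50\Delta_j$. □

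*Proof of Theorem 3.1.* Fix an attempt $t$ and condition on the output $(\pi,n)$ of the search. Let $n'=600^2n$, and compute norms with $\sigma^\pi$. For $j\notin\pi$ we have $\|x_j^\pi\|_{n'}\ge|n'|^{-1/2}$. By (2) and Lemma 3.5, each probe therefore satisfies, w.h.p.,
$$|g_j-x^\pi_jr-x_j^\pi\zeta|\le2/|n'|\le\|x_j^\pi\|_{n'}/40.$$

Suppose that $\pi\ne\pi^*$. Then some $j\notin\pi$ has positive advantage $x_j^\pi r$. By Lemma 3.5(c), each probe has $g_j\ge0$ with probability at least $0.4$, whatever the admissible allocation. By Hoeffding's inequality, $\pi$ is accepted with probability at most $e^{-0.045k_t}\le\delta/(100Nt^2)$. Summing over $t$ bounds the error probability by $\delta$.

Suppose instead that the search succeeds as in Lemma 3.7. Then $\|x_j\|_{n'}\le\Delta_j/12$ for every $j\notin\pi^*$. By Lemma 3.5(b), each probe has $g_j\ge0$ with probability at most $0.1$. So $\pi^*$ is rejected with probability at most $Ne^{-0.045k_t}\le0.01$.

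Let $t_0$ be the first attempt with $2^{t_0}Nn_0\ge\Gamma$. Then $2^{t_0}Nn_0=O(\bar\Gamma)$ and $t_0=O(\ln\bar\Gamma)$. Attempt $t$ makes $O(2^tNn_0(L^2+\ln(t/\delta)))$ pulls. Each attempt with $t\ge t_0$ stops with probability at least $0.8$, independently of the earlier ones. Summing the resulting geometric series proves the theorem. □

## 4. Fixed Budget Setting

Theorem 3.1 also yields a counterpart of the Sequential Halving guarantee of Karnin et al. (2013). We use a version of the reduction of Balagopalan et al. (2026).

**Algorithm 3: Truncated Voting.** Input: budget $T\ge2$.

1. Let $K=\lfloor\log_2T\rfloor$. For $k=1,\dots,K$, run $c_k=\lfloor T/(2^kK)\rfloor$ independent copies of Algorithm 1 with $\delta=0.1$, stopping each after $2^k$ pulls.
2. Take the smallest $k$ at which more than half of the copies return the same policy, and output that policy. If there is no such $k$, output any policy.

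**Theorem 4.1.** *In the model of Section 2, Algorithm 3 makes at most $T$ pulls. For a universal constant $C$, it errs with probability at most*
$$3\exp\Big(-\frac{T}{C\,\bar\Gamma\,(L^2+\ln\ln\bar\Gamma)\ln T}\Big).$$

*Proof.* Each level uses at most $T/K$ pulls. Let $A\ge1$ be the bound of Theorem 3.1 for $\delta=0.1$, and let $k^*=\lceil\log_2(10A)\rceil$. If $T<2^{k^*}K$, the claim is trivial.

At any level, a copy returns a wrong policy with probability at most $0.1$. At level $k^*$, Markov's inequality shows that a copy returns $\pi^*$ with probability at least $0.8$. By Hoeffding's inequality, the error probability is at most $\sum_{k\le k^*}e^{-0.18c_k}$.

Put $z=e^{-0.18c_{k^*}}$. Since $c_k\ge2^{k^*-k}c_{k^*}$, the error probability is at most $\min\{1,z/(1-z)\}\le2z$. Finally, $c_{k^*}\ge T/(20AK)-1$. □

## 5. Lower Bounds

The first bound holds on each instance separately, so it applies even to correct algorithms tuned for that instance. Tilting the transitions along the value function is a standard device in local lower bounds (see Khamaru et al., 2021).

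**Theorem 5.1.** *Let $\delta\le1/4$. On every MDP of Section 2 with $\|r\|_\infty\le1/2$, every $\delta$-correct algorithm satisfies*
$$\mathbf E[\tau]\ge\Big(\frac\Gamma7-64Nh^3\Big)\ln\frac1{2.4\delta}.$$

*Proof.* We may assume that $\mathbf E[\tau]<\infty$. Let $\tau_i$ count the pulls of arm $i$, and put
$$n_i=\frac{\mathbf E[\tau_i]}{\ln(1/(2.4\delta))}+64h^3.$$
The change-of-measure inequality (Kaufmann et al., 2016, Lemma 1) states that every MDP of the model with a different optimal policy satisfies $\sum_i\mathbf E[\tau_i]\mathrm{KL}_i\ge\ln(1/(2.4\delta))$. Here $\mathrm{KL}_i$ is the divergence from the true law of a pull of $i$ to its law in that MDP. Thus
$$\sum_in_i\mathrm{KL}_i\ge1. \tag{9}$$
We show that $\|x_j\|_n\le2.5\Delta_j$ for each $j\notin\pi^*$. This gives $\Gamma\le7|n|$, which is the theorem.

Fix $j$, and write $x=x_j$, $\nu=\|x\|_n$ and $\theta_i=x(i)/(2n_i\nu)$. Then $\sum_in_i\theta_i^2\sigma_i^2=1/4$, so $|\theta_i|\sigma_i\le1/(16h^{3/2})$. Define a new MDP by
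$$r_i'=r_i+\theta_i,\qquad P_i'(s)=P_i(s)\big(1+\gamma\theta_i(V^*(s)-P_iV^*)\big).$$
Its means lie in $(-1,1)$, and the factor multiplying $P_i(s)$ is within $1/8$ of $1$. The inequality $-\ln(1+u)\le-u+u^2$ for $|u|\le1/2$ gives $\mathrm{KL}_i\le\theta_i^2\sigma_i^2$. Hence $\sum_in_i\mathrm{KL}_i\le1/4$.

It follows that $\pi^*$ is optimal in the new MDP. Otherwise, an arbitrarily small change of $r'$ would make another policy uniquely optimal, contradicting (9).

Let $V'$ be the value of $\pi^*$ in the new MDP, and let $D=\|V'-V^*\|_\infty$. The vector of advantages over $\pi^*$ in the new MDP equals $r+\eta+\nabla V'$, where $\nabla$ uses the original transitions and
$$\eta_i=\theta_i\big(\sigma_i^2+\gamma^2\operatorname{Cov}_{P_i}(V^*,V'-V^*)\big).$$
The second term in the parentheses has absolute value at most $\sigma_iD$.

The advantages vanish on $\pi^*$, so $V'(s)-V^*(s)=d_s^{\pi^*}\eta$. Lemma 3.2 gives $D\le(3h^{3/2}+hD)/(16h^{3/2})$, and hence $D\le1/5$. By (2), the new advantage of arm $j$ is $-\Delta_j+x\eta$, and it must be nonpositive. Since $x(i)\theta_i\ge0$ and $\sigma_i\ge1$,
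$$\Delta_j\ge x\eta\ge\tfrac45\sum_ix(i)\theta_i\sigma_i^2=\tfrac25\nu.\qquad\square$$

For bandits, the overhead at constant confidence is only doubly logarithmic. A standard direct-sum argument shows that this cannot persist when there are many states.

**Proposition 5.2.** *Let $\delta\le0.1$, $\gamma=0$, $S\ge4$ and $N=2S$. For every $\delta$-correct algorithm, there is an instance with $\bar\Gamma=\Theta(NL^2)$ on which $\mathbf E[\tau]=\Omega(\bar\Gamma\ln N)$.*

*Proof.* Give each state two arms, with means $0$ and $\mu=1/(2L)$, in an independent uniformly random order. Then $\Gamma=4S/\mu^2$ and $\bar\Gamma=\Theta(\Gamma)$.

Let $R_s$ be the likelihood of the observations when the two means of state $s$ are exchanged, divided by their true likelihood. Changing measure and averaging over the orders, $\mathbf E[\mathbf 1\{\text{correct}\}\sum_sR_s]$ equals the probability that the output is wrong in exactly one state. This is at most $\delta$. So with probability at least $0.8$ we have $\sum_sR_s\le1$, and then $\prod_sR_s^{-1}\ge S^S$ by the AM–GM inequality.

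Each pull multiplies $\prod_sR_s^{-1}$ by a factor with conditional mean $e^{\mu^2}$. By optional stopping and Markov's inequality, $e^{-\mu^2\tau}\prod_sR_s^{-1}\le10$ with probability at least $0.9$. Thus $\mu^2\tau\ge S\ln S-\ln10$ with probability at least $0.7$. The claim follows for some order. □

## 6. Summary and Discussion

For MDPs with a simulator, Gaussian rewards and a unique optimal policy, $\Gamma$ plays the role that $\sum_j\Delta_j^{-2}$ plays for bandits. On instances with means in $[-1/2,1/2]$ and $\Gamma\ge1000Nh^3L^2$, the optimal expected cost is $\Theta(\Gamma\ln(1/\delta))$ as soon as $\ln(1/\delta)\ge L^2+\ln\ln\Gamma$. One algorithm attains this on all such instances, without solving the non-convex lower-bound program.

Two gaps remain. At constant confidence our overhead is of order $L^2+\ln\ln\bar\Gamma$, while Proposition 5.2 forces only $\ln N$. The second logarithm comes from drawing fresh samples in each round. In particular, for a single state our bound is weaker than that of Karnin et al. (2013).

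We also do not claim optimality when the additive term $Nh^3L^2$ dominates. In that regime the values need not be learned even to constant accuracy, and products of estimation errors may matter as much as the first-order errors that define $\Gamma$. Whether a tractable formula exists there is open.
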